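\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,cite,bm}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\col}[1]{{\rm col}\left(#1\right)}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Proof of Impedance Matching for Manipulators with Heavy Payloads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wrist force sensor that supports a heavy payload reads the weight and inertial force of the payload along with the contact force. Aghili's control law uses this reading, and no acceleration measurement, to impose a desired impedance. His theorem assumes exact rigid-body models, ideal sensing and actuation, no kinematic or representation singularities, and a nonsingular difference between the desired inertia and the payload inertia. We give a short proof under the same assumptions. After one change of variable, the manipulator equation and the payload equation add up to the desired impedance. The same two equations show that the algebraic loop through the sensor has exactly one solution. They also extend to Aghili's inner/outer loop controller which, with exact models and bounded inertia matrices, gives the desired impedance at any payload-to-manipulator inertia ratio if its integrators start at the measured state.
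\end{abstract}

\section{Introduction}
\label{sec:intro}

Since the work of Hogan \cite{Hogan}, a standard way to control a robot in contact has been to prescribe its impedance, that is, the differential equation linking its motion to the external force. The classical control law takes this force from a wrist sensor. A heavy payload mounted beyond the sensor makes the reading depend on the acceleration, which in turn depends on the control input.

One remedy is to correct the reading. Farsoni {\em et al.} \cite{Farsoni} estimate the acceleration of the load with a Kalman filter. Keemink {\em et al.} \cite{Keemink} discuss the contribution of post-sensor inertia to the apparent inertia and its compensation, and Haninger {\em et al.} \cite{Haninger} test such compensation with filtered accelerations. Unknown payloads are considered by Gholampour and Beaver \cite{Gholampour}.

Aghili \cite{Aghili2010,Aghili2024} instead builds the payload model into the control law. The main theorem of \cite{Aghili2024}, its Theorem~1, states that this law produces the desired impedance whenever $1$ is not an eigenvalue of the ratio of the payload inertia to the desired inertia. The argument given there starts from the desired impedance, eliminates the acceleration twice, solves for the external force, and substitutes the result into a model of the combined system. We know of no other proof. Our comparisons refer to \cite{Aghili2024}; we have not examined the earlier journal article \cite{Aghili2010}.

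The closest antecedent of our argument is the {\em difference model}, the desired dynamics minus the payload dynamics. It is used in the spacecraft emulator of Aghili and Namvar \cite{AghiliNamvar}, as presented in \cite[Sec.~2.2]{Aghili2022}, and again in \cite[Sec.~3.1]{Aghili2024}. The idea of adding this model to the payload equation comes from those works, and the factored force gain used below appears in \cite[eq.~(14)]{Aghili2022}. There, however, the difference model generates an auxiliary trajectory. The robot is shown to approach that trajectory by a Lyapunov argument, under a bound on the payload-to-manipulator inertia ratio.

The purpose of this paper is to point out that, under the law of the main theorem, the manipulator itself obeys the difference model exactly. The theorem then follows by one addition, with no elimination, force estimate, auxiliary trajectory or Lyapunov function.

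Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:loops}, on which that proof does not depend, applies the same observation to the inner/outer loop controller. Models are exact throughout, so the robust redesign in \cite[Sec.~3.2]{Aghili2024} is outside our scope.

\section{Impedance Control}
\label{sec:main}

\subsection{Dynamics Model and Control Law}
\label{sec:model}

We use the setting of \cite{Aghili2024}. Let $\bm q$ be the joint vector and $\bm x\in\mathbb R^n$ the pose of the payload. Away from kinematic and representation singularities, the manipulator and the payload obey
\begin{subequations}\label{eq:plant}
\begin{align}
\bm M_m\ddot{\bm x}+\bm h_m&=\bm u+\bm f_s, \label{eq:arm}\\
\bm M_p\ddot{\bm x}+\bm h_p&=\bm f_{\rm ext}-\bm f_s. \label{eq:load}
\end{align}
\end{subequations}
Here $\bm u$ is the task-space control input, $\bm f_s$ is the sensor reading, and $\bm f_{\rm ext}$ is the external force. The inertia matrices $\bm M_m,\bm M_p$ depend on $\bm q$, and the vectors $\bm h_m,\bm h_p$ depend on $\bm q,\dot{\bm q}$. Write $\bm M_t=\bm M_m+\bm M_p$ and $\bm h_t=\bm h_m+\bm h_p$.

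For a twice differentiable reference $\bm x_d$ and $\bm e=\bm x-\bm x_d$, the desired impedance\footnote{The damping term of \cite[eq.~(6)]{Aghili2024} is misprinted, with $\ddot{\bm x}_d$ for $\dot{\bm x}_d$. The subsequent equations there use $\bm D_d\dot{\bm e}$, as we do.} is $\bm M_d\ddot{\bm e}+\bm D_d\dot{\bm e}+\bm K_d\bm e=\bm f_{\rm ext}$. The manipulator inertia $\bm M_m$ and the desired inertia $\bm M_d$ are invertible. With $\bm a\triangleq\ddot{\bm x}_d-\bm M_d^{-1}(\bm D_d\dot{\bm e}+\bm K_d\bm e)$, the desired impedance reads
\begin{equation}\label{eq:target}
\bm M_d(\ddot{\bm x}-\bm a)=\bm f_{\rm ext}.
\end{equation}
The control law \cite[eq.~(8)]{Aghili2024} is
\begin{subequations}\label{eq:law}
\begin{align}
\bm u&=(\bm M_t-\bm\Gamma\bm M_p)\bm a+\bm h_t-\bm\Gamma(\bm f_s+\bm h_p),\\
\bm\Gamma&=\bm 1-\bm M_m\bm M_d^{-1}(\bm 1-\bm M_p\bm M_d^{-1})^{-1},
\end{align}
\end{subequations}
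where $\bm 1$ is the identity matrix. It is applied under the eigenvalue condition
\begin{equation}\label{eq:cond}
\lambda_i(\bm M_p\bm M_d^{-1})\neq1,\qquad i=1,\dots,n.
\end{equation}

\subsection{Proof of Impedance Matching}
\label{sec:proof}

By \eqref{eq:cond}, the matrix $\bm M_\Delta\triangleq\bm M_d-\bm M_p=(\bm 1-\bm M_p\bm M_d^{-1})\bm M_d$ is invertible, and $\bm\Gamma=\bm 1-\bm M_m\bm M_\Delta^{-1}$. Collect the terms that $\bm\Gamma$ multiplies in \eqref{eq:law} into
\[
\bm s\triangleq\bm f_s+\bm h_p+\bm M_p\bm a .
\]
The law is then $\bm u=\bm M_t\bm a+\bm h_t-\bm s+\bm M_m\bm M_\Delta^{-1}\bm s$, that is,
\begin{equation}\label{eq:short}
\bm u+\bm f_s=\bm M_m(\bm a+\bm M_\Delta^{-1}\bm s)+\bm h_m .
\end{equation}
Since $\bm M_m$ is invertible, \eqref{eq:arm} now says $\ddot{\bm x}=\bm a+\bm M_\Delta^{-1}\bm s$. Hence, under the law, \eqref{eq:arm} and \eqref{eq:load} are respectively equivalent to
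\begin{subequations}\label{eq:pair}
\begin{align}
(\bm M_d-\bm M_p)(\ddot{\bm x}-\bm a)&=\bm s,\\
\bm M_p(\ddot{\bm x}-\bm a)&=\bm f_{\rm ext}-\bm s.
\end{align}
\end{subequations}
Their sum is \eqref{eq:target}. This proves the main theorem of \cite{Aghili2024}.

\begin{theorem}[Aghili]\label{thm:main}
Let $\bm M_m$ and $\bm M_d$ be invertible and let \eqref{eq:cond} hold. Then every motion of the manipulator and payload \eqref{eq:plant} under the control law \eqref{eq:law} satisfies the desired impedance \eqref{eq:target}.
\end{theorem}

In words, the manipulator supplies the inertia $\bm M_d-\bm M_p$, the payload supplies $\bm M_p$, and the force between them cancels. The proof works at each instant separately. It therefore allows configuration-dependent, noncommuting matrices and any external force, and $\bm M_\Delta$ may be indefinite. It does not use the formula for $\bm a$.

\subsection{Discussion}

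For comparison, the derivation in \cite[eqs.~(5)--(8)]{Aghili2024} passes through an expression for $\bm f_{\rm ext}$ containing $\bm M_p^{-1}$. Checking its final substitution takes the two matrix identities
\begin{align*}
(\bm 1-\bm M_d\bm M_p^{-1})^{-1}&=-(\bm 1-\bm M_p\bm M_d^{-1})^{-1}\bm M_p\bm M_d^{-1},\\
\bm\Gamma&=(\bm 1-\bm M_t\bm M_d^{-1})(\bm 1-\bm M_p\bm M_d^{-1})^{-1}.
\end{align*}
Moreover, that expression is obtained by assuming \eqref{eq:target}, so one must still exclude other closed-loop solutions. This step needs a hypothesis: if $\bm M_m$ were zero, the law would turn \eqref{eq:arm} into an identity and leave $\ddot{\bm x}$ undetermined. Section~\ref{sec:proof} uses neither identity, does not invert $\bm M_p$, and argues directly from the law to the impedance. The following remarks supplement the theorem and are not part of its proof.

\begin{remark}[Algebraic loop]\rm
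For each state and each $\bm f_{\rm ext}$, the pair \eqref{eq:pair} has exactly one solution, namely $\ddot{\bm x}=\bm a+\bm M_d^{-1}\bm f_{\rm ext}$ and $\bm s=\bm M_\Delta\bm M_d^{-1}\bm f_{\rm ext}$. This determines $\bm f_s$ and $\bm u$. Thus the loop through the sensor is well posed. Also, every solution of \eqref{eq:target} is a closed-loop motion for as long as the hypotheses hold. These statements concern a loop without delay.
\end{remark}

\begin{remark}[Bounded input]\label{rem:bounded}\rm
Adding \eqref{eq:arm} and \eqref{eq:load} and using \eqref{eq:target} gives
\begin{equation}\label{eq:input}
\bm u=\bm M_t(\bm a+\bm M_d^{-1}\bm f_{\rm ext})+\bm h_t-\bm f_{\rm ext},
\end{equation}
in which $\bm M_\Delta^{-1}$ does not occur. Suppose that $\bm M_d,\bm D_d,\bm K_d$ are constant, symmetric and positive definite. If $(\lambda^2\bm M_d+\lambda\bm D_d+\bm K_d)\bm v=\bm 0$ with $\bm v\ne\bm 0$, then multiplying by the conjugate transpose of $\bm v$ gives a quadratic in $\lambda$ with positive coefficients, so ${\rm Re}\,\lambda<0$. The desired impedance is therefore exponentially stable. Bounded $\bm f_{\rm ext},\bm x_d,\dot{\bm x}_d,\ddot{\bm x}_d$ then give bounded $\bm x,\dot{\bm x},\bm a$, and $\bm u$ is bounded provided $\bm M_t$ and $\bm h_t$ are bounded along the motion.
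\end{remark}

\begin{remark}[Necessity]\rm
If \eqref{eq:cond} fails at some state, then no law $\bm u=\bm\varphi(t,\bm q,\dot{\bm q},\bm f_s)$ realizes \eqref{eq:target} there for all external forces. Indeed, take $\bm v\neq\bm 0$ with $\bm M_d\bm v=\bm M_p\bm v$. The forces $\bm 0$ and $\bm M_d\bm v$ call for the accelerations $\bm a$ and $\bm a+\bm v$. By \eqref{eq:load} the two cases have the same $\bm f_s$, hence the same $\bm u$. Then \eqref{eq:arm} gives $\bm M_m\bm v=\bm 0$, a contradiction. This makes precise an observation about equal inertias in \cite[Sec.~2.3.2]{Aghili2022}.
\end{remark}

\section{Inner/Outer Loop Control}
\label{sec:loops}

A nonlinear target $\bm M_d\ddot{\bm x}+\bm h_d(\dot{\bm x},\bm x)=\bm f_{\rm ext}$ is \eqref{eq:target} with $\bm a=-\bm M_d^{-1}\bm h_d$, so the law \eqref{eq:law} with this $\bm a$ already realizes it. We now show that the two-loop controller proposed for this target in \cite[Sec.~3.1]{Aghili2024} is the same law plus a tracking term. That controller integrates the difference model
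\begin{equation}\label{eq:outer}
\bm M_\Delta\ddot{\bm x}^\star+\bm h_d-\bm h_p=\bm f_s ,
\end{equation}
forms the force estimate $\bm f^\star_{\rm ext}=\bm f_s+\bm h_p+\bm M_p\ddot{\bm x}^\star$, and applies
\begin{equation}\label{eq:inner}
\bm u=\bm M_t\ddot{\bm x}^\star+\bm h_t-\bm f^\star_{\rm ext}+\bm W\bm G\bm z .
\end{equation}
Here $\tilde{\bm x}=\bm x^\star-\bm x$, $\bm z=\col{\tilde{\bm x},\dot{\tilde{\bm x}}}$, and $\bm G=[\bm G_p\;\;\bm G_d]$ consists of constant, symmetric, positive definite gains. The weight in \cite{Aghili2024} is $\bm W=\bm M_t$. We also allow $\bm W=\bm M_m$, which gives ordinary inverse-dynamics tracking for the manipulator alone. For a single mass without payload, that structure is studied by Cruz Neto {\em et al.} \cite{CruzNeto}.

Equation \eqref{eq:outer} says $\ddot{\bm x}^\star=\bm a+\bm M_\Delta^{-1}\bm s$, and \eqref{eq:inner} says
\[
\bm u+\bm f_s=\bm M_m\ddot{\bm x}^\star+\bm h_m+\bm W\bm G\bm z .
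\]
This is \eqref{eq:short} with the extra term $\bm W\bm G\bm z$. Comparing it with \eqref{eq:arm}, and then adding \eqref{eq:outer} to \eqref{eq:load}, we obtain
\begin{subequations}
\begin{gather}
\ddot{\tilde{\bm x}}=-\bm M_m^{-1}\bm W\bm G\bm z, \label{eq:error}\\
\bm M_d\ddot{\bm x}+\bm h_d=\bm f_{\rm ext}+\bm\delta,\qquad
\bm\delta\triangleq\bm M_\Delta\bm M_m^{-1}\bm W\bm G\bm z. \label{eq:residual}
\end{gather}
\end{subequations}
The input equals the right-hand side of \eqref{eq:input} plus $\bm M_t\bm M_d^{-1}\bm\delta$.

Fix a motion along which $\bm M_m,\bm M_m^{-1},\bm M_p,\bm M_d$ are continuous and bounded. Then $\norm{\bm\delta}$ is at most a constant times $\norm{\bm z}$, and \eqref{eq:error} is a homogeneous linear equation with continuous coefficients. In particular, $\bm z(0)=\bm 0$ forces $\bm z\equiv\bm 0$.

For other initial values, put
\[
\bm A=\begin{bmatrix}\bm 0&\bm 1\\-\bm G_p&-\bm G_d\end{bmatrix},
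\]
which is Hurwitz by the argument of Remark~\ref{rem:bounded}. If $\bm W=\bm M_m$, then \eqref{eq:error} is $\dot{\bm z}=\bm A\bm z$, so $\bm z$ decays exponentially. If $\bm W=\bm M_t$, the Appendix proves exponential decay under the condition of \cite{Aghili2024},
\begin{equation}\label{eq:ratio}
\norm{\bm M_m^{-1}\bm M_p}\le\frac{1}{2\norm{\bm G}\norm{\bm P}} .
\end{equation}
Here $\bm P$ is the symmetric positive definite solution of $\bm P\bm A+\bm A^T\bm P=-\bm 1$, and matrix norms are spectral. We have thus obtained the following result.

\begin{theorem}\label{thm:loops}
Let $\bm G_p,\bm G_d$ be constant, symmetric and positive definite, and let $\bm W$ be $\bm M_t$ or $\bm M_m$. Consider a motion of \eqref{eq:plant} under \eqref{eq:outer}--\eqref{eq:inner} along which $\bm M_d$ is invertible, \eqref{eq:cond} holds, and $\bm M_m,\bm M_m^{-1},\bm M_p,\bm M_d$ are continuous and bounded. Let $\bm\delta$ be the impedance error in \eqref{eq:residual}.
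\begin{enumerate}
\item[(i)] If $\bm z(0)=\bm 0$, then $\bm\delta\equiv\bm 0$.
\item[(ii)] If $\bm W=\bm M_m$, or if $\bm W=\bm M_t$ and \eqref{eq:ratio} holds along the motion, then $\norm{\bm\delta(t)}\le c\,e^{-\mu t}\norm{\bm z(0)}$. The constants $c,\mu>0$ depend only on the gains and the bounds on the inertia matrices.
\end{enumerate}
\end{theorem}

The case $\bm W=\bm M_t$ of (ii) is the convergence result of \cite[Sec.~3.1]{Aghili2024}. We include it for completeness and claim no simplification of its Lyapunov step.

\section{Conclusions}

Aghili's impedance law is an inverse-dynamics law for the manipulator alone, and it makes the manipulator behave as the desired model minus the payload. Adding the payload equation proves his theorem under its original hypotheses. The inner/outer loop controller differs from this law only by a tracking term. Under the assumptions of Theorem~\ref{thm:loops}, the inertia-ratio bound \eqref{eq:ratio} can be dropped if the integrators start at the measured state or if the tracking term is weighted by the manipulator inertia. Model errors, sampling, delay and actuator dynamics impose further restrictions, which have not been studied here.

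\appendix
\section*{Appendix: Decay of the Tracking Error}

We follow the vanishing-perturbation estimate \cite{Khalil} used in \cite[App.~B]{Aghili2024}, adding one step to cover equality in \eqref{eq:ratio}. Let $\bm B=[\bm 0\;\;\bm 1]^T$. For $\bm W=\bm M_t$, equation \eqref{eq:error} is $\dot{\bm z}=\bm A\bm z-\bm B\bm M_m^{-1}\bm M_p\bm G\bm z$. By \eqref{eq:ratio}, the function $V=\bm z^T\bm P\bm z$ satisfies
\[
\dot V=-\norm{\bm z}^2-2\bm z^T\bm P\bm B\bm M_m^{-1}\bm M_p\bm G\bm z\le-\epsilon\norm{\bm z}^2,
\qquad \epsilon\triangleq1-\frac{\norm{\bm P\bm B}}{\norm{\bm P}}\ge0 .
\]
Suppose $\epsilon=0$. Then a unit vector $\col{\bm 0,\bm w}$ attains the norm of the positive definite matrix $\bm P$, so it is an eigenvector. Hence $\bm P_{12}\bm w=\bm 0$, where $\bm P_{12}$ is the upper right $n\times n$ block of $\bm P$. But the upper left block of the Lyapunov equation is
\[
\bm P_{12}\bm G_p+\bm G_p\bm P_{12}^T=\bm 1 ,
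\]
so $\bm P_{12}^T\bm v=\bm 0$ implies $\bm v^T\bm v=0$. Thus $\bm P_{12}$ is invertible, a contradiction. Therefore $\epsilon>0$ and $\dot V\le-\epsilon V/\norm{\bm P}$, which gives
\[
\norm{\bm z(t)}\le\sqrt{\norm{\bm P}\norm{\bm P^{-1}}}\;e^{-\epsilon t/(2\norm{\bm P})}\norm{\bm z(0)} .
\]

\end{document}
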